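\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTs}{\mathrm{OPT}^{\mathrm{st}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\Large\bfseries Exact Core Stability in Cooperative Integer Programming Games:\\
Approximation Algorithms and Asymptotically Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative integer programming game, an optimal stable coalition structure
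(OSCS) is a most valuable partition of the players into coalitions with nonempty
Cores. We determine asymptotically how well it can be approximated when players
solve packing problems and fully pool $m$ resources. Polynomially many solves of
a separation MIP yield an exactly stable structure whose welfare is within a
factor $\min\{4m+1,(1+o(1))m\}$ of the unconstrained optimum, for any number of
players. Conversely, for every fixed $m$, approximating the OSCS within
$m+1-\varepsilon$ is $\Sigma_2^p$-hard. The price of stability, and the best
guarantee against mergers that is compatible with exact stability, are also
$(1+o(1))m$. For knapsack games with one fully pooled budget and no private
constraints, no MIP solver is needed: we give a polynomial-time
$5$-approximation whose coalitions have exactly nonempty Cores, although
separating the Core inequalities is NP-hard.
\end{abstract}

\section{Introduction}\label{s:intro}

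Agents who pool resources to fund indivisible projects may find no way of sharing
the proceeds that every subgroup accepts. One remedy is to cooperate in smaller
groups, each of which does have such a division. This needs no subsidy and no
penalty for leaving, but it gives up some of the gains from pooling.

\citet{lee2026} formalize the remedy. In a \emph{cooperative integer programming
game} (CIPG), the value $V(c)$ of a coalition $c\subseteq N$ is the optimum of an
integer program. Write $v(s)=\sum_{i\in s}v_i$, and call $c$ \emph{stable} if its
\emph{Core}
\begin{equation}\label{eq:core}
 \bigl\{v\in\mathbb{R}^c:\ v(c)=V(c),\quad v(s)\ge V(s)\ \ \forall s\subseteq c\bigr\}
\end{equation}
is nonempty. A \emph{stable coalition structure} (SCS) is a partition of $N$ into
stable coalitions. Its \emph{welfare} is the sum of their values, and an OSCS is
an SCS of maximum welfare.

Lee et al.\ compute an OSCS by branch and cut and certify optimality for up to
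$16$ players. Their most useful component is a heuristic that always returns an
SCS but has no approximation ratio. Two obstacles stand in the way of such a
ratio. First, valuable stable coalitions may all intersect, so that no good SCS
exists. Second, stability is an exact property of NP-hard quantities. An
arbitrarily small error in one coalition value can decide whether
\eqref{eq:core} is empty.

We ask how much welfare an SCS can always retain, how much of it can be reached
with polynomially many integer programs, and what remains possible in
polynomial time.

\subsection{Literature Review}

Linear production games have nonempty Cores \citep{owen1975}. Once production is
nonconvex, the classical response is to relax the Core. This leads to approximate
cores of large economies \citep{shapley1966,kovalenkov2003}, and to the
\emph{cost of stability}, a subsidy for which \citet{bachrach2018} prove a
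multiplicative bound of $\sqrt{|N|}$ in superadditive games.
\citet{anshelevich2015} compute partitions that approximate both welfare and
stability, in a model with finitely many subadditive projects. A small subsidy
does not by itself produce any valuable coalition whose Core is exactly nonempty,
so bounds of this kind do not answer our questions.

A second response keeps the Core exact and changes the partition.
\citet{guajardo2015} do so in collaborative logistics and \citet{lee2026} for
CIPGs. The latter paper is the closest to this one. It places the OSCS problem in
$\Sigma_2^p$, proves NP-hardness, conjectures $\Sigma_2^p$-completeness, and gives
a three-player game in which stability costs a sixth of the welfare. It also
raises the question of adding resistance to mergers. \citet{yang2023} observes
that exact resistance to both splits and mergers can be impossible. We know of no
published approximation guarantee or hardness of approximation for the OSCS
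problem.

Several of our tools are standard. Forming the coalition of best average value
first goes back to \citet{farrell1988}, and \citet{hoefer2017} study proportional
sharing with designed weights. We build fractional packings by multiplicative
weights \citep{garg2007} and round them by the Shapley--Folkman vertex argument
\citep{starr1969,frieze1984}. Charging a coalition for the harm its departure does
to the others resembles the balanced prices of \citet{dutting2020}. What is new
here is the passage from approximate separation to exact stability, the analysis
that reaches the leading constant $1$, and the matching gap reduction.

\subsection{Contributions and Outline}

Our main results concern games with $m$ fully pooled resources, nonnegative
consumption and a feasible zero plan (Definition~\ref{def:game}). Every guarantee
is measured against the best partition, stable or not.

\begin{itemize}
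\item \textbf{Approximation algorithms.} With polynomially many separation calls
we find an SCS within a factor $4m+1$ of the optimum (Theorem~\ref{thm:basic}),
and within $(1+\varepsilon)m$ once $m$ is large enough in terms of $\varepsilon$
(Theorem~\ref{thm:sharp}). Neither bound depends on the number of players, on the
magnitudes of the data, or on the private constraints.

\item \textbf{Matching hardness.} For every fixed $m\ge1$, a ratio
$m+1-\varepsilon$ is $\Sigma_2^p$-hard, already for binary items without private
constraints (Theorem~\ref{thm:hard}). Unless the polynomial hierarchy collapses,
the best ratio attainable with polynomially many MIP solves is therefore
$(1+o(1))m$.

\item \textbf{Exact stability in polynomial time.} An approximation scheme for a
ratio form of separation suffices to produce exactly stable coalitions
(Proposition~\ref{prop:stable}). For fully pooled knapsack games with one budget
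and no private constraints, this gives a polynomial-time $5$-approximation
(Corollary~\ref{cor:poly}).

\item \textbf{Mergers and other coalition policies.} The best resistance to
mergers that an SCS can guarantee is a factor $(1+o(1))m$
(Corollary~\ref{cor:threshold}). With separation calls we also obtain a ratio
$O(1/\alpha)$ for one-budget knapsack games with pooling parameter $\alpha$
(Proposition~\ref{prop:alpha}). For arbitrary policies the ratio is
$O(\sqrt{|N|})$, which is tight up to a constant (Proposition~\ref{prop:sqrt} and
Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{s:model} fixes the model. Section~\ref{s:generate} generates stable
coalitions, and Section~\ref{s:approx} assembles them into partitions.
Section~\ref{s:hard} proves the hardness result and Section~\ref{s:conclusion}
concludes. Two proofs are deferred to the e-companion.

\section{Games with Pooled Resources}\label{s:model}

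Let $n=|N|$. In any CIPG we call a feasible solution $x$ of a coalition's program
a \emph{plan} and write $p(x)$ for its profit, which we take to be nonnegative.
Let $\OPT$ be the largest welfare of a partition and $\OPTs$ the largest welfare
of an SCS. We assume $\OPT>0$. Singletons are stable, so any family of disjoint
stable coalitions extends to an SCS.

\subsection{The model}

\begin{definition}[$m$-resource game]\label{def:game}
Each player $i$ has a budget $b^i\in\mathbb{Q}^m_+$, a bounded mixed-integer set
$X^i$ of nonnegative vectors containing $0$, a profit vector $p^i\ge0$, and a
consumption matrix $A^i\ge0$ with $m$ rows. All data are rational, and
\begin{equation}\label{eq:V}
 V(c)=\max\Bigl\{\sum_{i\in c}p^ix^i:\ \sum_{i\in c}A^ix^i\le b(c),\quad
 x^i\in X^i\ \ \forall i\in c\Bigr\}.
\end{equation}
\end{definition}

Plans of disjoint coalitions combine, so $\OPT=V(N)$. A \emph{knapsack game} is
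the pure integer case without private constraints: item $j$ has a nonzero weight
vector $a_j\ge0$ and is available to the players in $I_j$, and each $i\in I_j$ may
take up to $u^i_j\in\mathbb{Z}_{\ge1}$ units at profit $p^i_j$ each. For $m=1$
this contains the cooperative knapsack game of \citet{lee2026} under full pooling.

Under \emph{restricted pooling} with parameter $\alpha\in(0,1]$, a coalition $c$
with $|I_j\cap c|\ge2$ may use at most $\alpha\sum_{i\in I_j\cap c}u^i_j$ units of
item $j$. Pooling is full unless we say otherwise.

\subsection{Separation calls}

A family $\D$ is \emph{admissible} if it is nonempty and consists of the nonempty
subsets $s$ of some $T\subseteq N$ that satisfy a given list of rows $f(s)\le1$
with $f\ge0$. If there are no rows we write $T$ for $\D$. A \emph{separation call}
takes $\D$ and a vector $v\ge0$, and returns $s\in\D$ and a plan $x$ for $s$
maximizing $p(x)-v(s)$.

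For the games above this is the single-level separation MIP of
\citet[Section~4.1]{lee2026}, with the rows added on its membership variables. It
can be answered in polynomial time with an NP oracle. An \emph{oracle algorithm}
runs in polynomial time and may make separation calls. A
\emph{$\beta$-approximation} returns an SCS of welfare at least $\OPTs/\beta$. Our
algorithms describe payoffs by giving each player's share of its coalition's
value.

\subsection{The price of stability}

Let $\rho_m$ be the supremum of $\OPT/\OPTs$ over all $m$-resource games. The
following example adds one item to the usual integrality-gap instance for the
$m$-dimensional knapsack problem.

\begin{example}[$\rho_m\ge m+1$]\label{ex:lower}
For $k=1,\dots,m$, let $H_k$ be a set of $q\ge2$ players who each hold one unit of
resource $k$, and let $H=\bigcup_kH_k$. One more player $o$ has no budget. All
items are binary. Item $k$ belongs to one member of $H_k$ and uses $q$ units of
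resource $k$ and one unit of every other resource. Item $0$ belongs to $o$ and
uses one unit of every resource. These items have profit $1$. Item $*$ belongs to
$o$, uses $q$ units of every resource, and has profit $Z$, where
$1<Z<(m+1)q/(q+m)$.

No two items fit together, so $V(N)=Z$. Suppose $v$ is in the Core of $N$.
Averaging over the minimal coalitions that can use each item gives
\[
 v_o+\tfrac1q\,v(H)\ge1,\qquad v(H_k)+\tfrac1q\,v(H\setminus H_k)\ge1\quad(k=1,\dots,m).
\]
Since $v\ge0$, adding these gives $(1+m/q)Z\ge m+1$, which is false. So $N$ is
unstable. No other coalition can use item $*$, and hence $\OPTs=1$. Taking $q$
large lets $Z$ approach $m+1$.
\end{example}

Call an SCS \emph{$\rho$-merge-proof} if
$V(\bigcup\mathcal{C})\le\rho\sum_{c\in\mathcal{C}}V(c)$ for every collection
$\mathcal{C}$ of its coalitions.

\begin{proposition}[Mergers]\label{prop:merge}
Every OSCS of an $m$-resource game is $\rho_m$-merge-proof. For $\rho<\rho_m$,
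some $m$-resource game has no $\rho$-merge-proof SCS.
\end{proposition}

\begin{proof}
Any collection of coalitions from an OSCS is an OSCS of the game on its union,
which is again an $m$-resource game. Conversely, a $\rho$-merge-proof SCS has
welfare at least $V(N)/\rho$.
\end{proof}

\section{Generating Stable Coalitions}\label{s:generate}

\subsection{Exact stability from approximate separation}

For prices $y_i>0$ on the players of a CIPG, put
\[
 r(\D,y)=\max_{s\in\D}\ V(s)/y(s).
\]
An exact maximizer is stable, because dividing its value in proportion to $y$
satisfies every subcoalition. An approximate maximizer need not be stable, but it
can be easier to find.

\begin{proposition}[Approximate ratio maximization]\label{prop:ratio}
Given $y>0$ and $\delta\in(0,1)$, a set $s\in\D$ and a plan $x$ for $s$ with
$p(x)/y(s)\ge(1-\delta)r(\D,y)$ can be found
\begin{itemize}
\item[(i)] by an oracle algorithm, for every CIPG and every admissible $\D$;
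\item[(ii)] without separation calls, in time polynomial in the input and
$1/\delta$, for a knapsack game with $m=1$ and a family $\D$ without rows.
\end{itemize}
\end{proposition}

The proof uses bisection and dynamic programming, and is in the e-companion. Call
this routine \textsc{Ratio}$(\D,y,\delta)$. Algorithm~\ref{alg:stable} makes its
answer exactly stable by resolving every near tie in favor of the smaller
coalition. It never has to decide whether a thin Core is empty.

\begin{algorithm}[htbp]
\caption{\textsc{Stable}$(\D,y)$, with accuracy $\eta\in(0,1/2]$}\label{alg:stable}
\begin{algorithmic}[1]
\STATE $\delta\gets\eta/n$;\quad $(c,x)\gets\textsc{Ratio}(\D,y,\delta)$
\WHILE{$|c|\ge2$}
 \STATE compute $(s,x')\gets\textsc{Ratio}(c\setminus\{i\},y,\delta)$ for each $i\in c$
 \STATE \textbf{if} some answer has $p(x')/y(s)\ge(1-\delta)\,p(x)/y(c)$
 \textbf{then} $(c,x)\gets(s,x')$ \textbf{else break}
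\ENDWHILE
\RETURN $(c,x)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Exact stability]\label{prop:stable}
Algorithm~\ref{alg:stable} makes $O(n^2)$ calls to \textsc{Ratio} and returns
$c\in\D$ and a plan $x$ for $c$ such that
\begin{equation}\label{eq:stable}
 \frac{p(x)}{y(c)}\ge(1-\eta)\,r(\D,y),\qquad
 \frac{V(s)}{y(s)}\le\frac{p(x)}{y(c)}\quad\forall\,\emptyset\ne s\subsetneq c.
\end{equation}
In particular, $v_i=y_iV(c)/y(c)$ lies in the Core of $c$.
\end{proposition}

\begin{proof}
Each replacement shrinks $c$, so there are at most $n-1$ of them. The first call
and each replacement lose a factor of at most $1-\delta$, and
$(1-\delta)^n\ge1-\eta$. If the loop breaks, then for every $i\in c$ we have
$(1-\delta)\,r(c\setminus\{i\},y)<(1-\delta)\,p(x)/y(c)$. Every proper subset of
$c$ misses some $i$, which gives the second inequality. For a singleton that
inequality is vacuous. The last claim follows from $p(x)\le V(c)$.
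\end{proof}

By \eqref{eq:stable}, the coalition does not even need an optimal plan. Dividing
$p(x)$ in proportion to $y$ already pays every proper subcoalition its exact
value.

\subsection{A fractional packing of stable coalitions}

A \emph{$K$-packing} is a list of entries $(s_\ell,x_\ell)$, where $x_\ell$ is a
plan for $s_\ell$ and every player belongs to at most $K$ entries. Its
\emph{value} is $\Phi=K^{-1}\sum_\ell p(x_\ell)$. For every $f\in\mathbb{R}^N_+$,
\begin{equation}\label{eq:load}
 \sum_\ell f(s_\ell)\le K f(N).
\end{equation}

\begin{proposition}[Stable packing]\label{prop:packing}
Let $K\ge\max\{1,2\eta^{-2}\ln n\}$ be an integer. In any CIPG, at most $nK$ calls
to \textsc{Stable}$(N,\cdot)$ produce a $K$-packing of stable coalitions with
$\Phi\ge(1-\eta)^2\,\OPT$.
\end{proposition}

\begin{proof}
Start with $y\equiv1$. Repeatedly append $(s,x)=\textsc{Stable}(N,y)$ to the list
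and multiply $y_i$ by $1+\eta$ for $i\in s$. Stop when some player has appeared
$K$ times. Summing over an optimal partition shows that $r(N,y)\ge\OPT/y(N)$. Each
round therefore multiplies $y(N)$ by
\[
 1+\eta\,\frac{y(s)}{y(N)}\le\exp\Bigl(\frac{\eta\,p(x)}{(1-\eta)\OPT}\Bigr).
\]
At the end, $(1+\eta)^K\le n\exp\bigl(\eta K\Phi/((1-\eta)\OPT)\bigr)$. Take
logarithms and use $\ln(1+\eta)\ge\eta-\eta^2/2$ and $(\ln n)/K\le\eta^2/2$.
\end{proof}

All our algorithms start from this packing, with $K=O(1+\eta^{-2}\log n)$, and
from a target welfare $t$. An entry of profit at least $t$ already meets the
target, because it is stable. We may therefore assume that \emph{every entry has
profit below $t$}. A first consequence follows by the usual argument for set
packing \citep[cf.][]{halldorsson2000}.

\begin{proposition}[Arbitrary coalition policies]\label{prop:sqrt}
In any CIPG, an oracle algorithm finds an SCS of welfare at least
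$\OPT/(3\sqrt n)$.
\end{proposition}

\begin{proof}
Take $\eta=1/100$ and $t=\Phi/(2\sqrt n)$. By \eqref{eq:load}, at most $K\sqrt n$
entries have more than $\sqrt n$ members, so the other entries have total profit
at least $K\Phi/2$. Scan those in order of decreasing profit, and keep each one
that is disjoint from all entries kept before it. A kept entry meets at most
$K\sqrt n$ entries, itself included. The profit kept is thus at least $t$.
\end{proof}

\section{Approximating an OSCS}\label{s:approx}

Selecting from the packing is not enough in general, since its entries may
pairwise intersect. With pooled resources, however, an entry that loses a member
can be repaired with the budgets of others. We remove one stable coalition at a
time and use the packing to show that the remaining players can still earn a lot.
Let
\[
 w_i=\frac1K\sum_{\ell:\,i\in s_\ell}p^ix^i_\ell
\]
be the average profit that player $i$ produces in the packing, so that
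$w(N)=\Phi$.

\subsection{A bound for every number of resources}

For $T\subseteq N$, let $\theta(T)$ be the largest $\theta\in[0,1]$ with
$\theta\,b(N)\le b(T)$, and put $W(T)=\theta(T)\,w(T)$.

\begin{lemma}[Recombination]\label{lem:round}
Take a $K$-packing in an $m$-resource game whose entries have profit at most $t$.
Every $T\subseteq N$ has a plan of profit at least $W(T)-mt$ in which each player
$i$ uses $0$ or one of its vectors $x^i_\ell$.
\end{lemma}

\begin{proof}
Consider the linear program in which each $i\in T$ chooses a probability
distribution on these vectors, subject to expected total consumption at most
$b(T)$. Give each $x^i_\ell$ probability $\theta(T)/K$ and put the rest on $0$. By
\eqref{eq:load} this consumes at most $\theta(T)b(N)\le b(T)$, and it earns
$W(T)$. An optimal vertex has at most $|T|+m$ positive variables, so at most $m$
players randomize. Giving these players the zero vector preserves feasibility and
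loses at most $mt$.
\end{proof}

\begin{theorem}[A linear bound]\label{thm:basic}
In every $m$-resource game, an oracle algorithm finds an SCS of welfare at least
$\OPT/(4m+1)$.
\end{theorem}

\begin{proof}
Take $\eta=1/100$ and $t=\Phi/(3.9m+1)$. Since $\Phi\ge0.98\,\OPT$, we have
$t\ge\OPT/(4m+1)$. Assume that every entry has profit below $t$.

Start with $T=N$. While $W(T)>0$, set
\[
 y_i=\frac{w_i}{w(T)}+\sum_{k=1}^m\frac{b^i_k}{b_k(T)}+\frac{\eta}{|T|}\qquad(i\in T),
\]
with $0/0=0$. Then form the coalition $c$ returned by
$(c,x)=\textsc{Stable}(T,y)$ and delete it from $T$.

Deleting $c$ multiplies $w(T)$ by $1-w(c)/w(T)$. It multiplies $\theta(T)$ by at
least $1-\sum_kb_k(c)/b_k(T)$. Hence
\[
 W(T)-W(T\setminus c)\le y(c)\,W(T).
\]
Let $\kappa=(1-\eta)/(m+1+\eta)$. Since $y(T)\le m+1+\eta$,
Proposition~\ref{prop:stable} and Lemma~\ref{lem:round} give
\[
 p(x)\ \ge\ \kappa\,y(c)\,\bigl(W(T)-mt\bigr)_+
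 \ \ge\ \kappa\int_{W(T\setminus c)}^{W(T)}\Bigl(1-\frac{mt}{z}\Bigr)_+dz .
\]
Over the run, $W$ falls from $\Phi$ to $0$. The total profit is therefore at least
\[
 \kappa\Bigl(\Phi-mt-mt\ln\frac{\Phi}{mt}\Bigr)
 \ \ge\ \kappa t\,(2.9m+1-m\ln4.9)\ \ge\ \kappa t\,(1.3m+1)\ \ge\ t.\qedhere
\]
\end{proof}

This algorithm calls \textsc{Ratio} polynomially often, on families without rows,
with $\delta=1/(100n)$ and prices of polynomial encoding length.
Proposition~\ref{prop:ratio}(ii) therefore removes the oracle when there is one
budget.

\begin{corollary}[Polynomial time]\label{cor:poly}
For fully pooled knapsack games with $m=1$ and data encoded in binary, a
deterministic polynomial-time algorithm returns a partition, plans of total profit
at least $\OPT/5$, and shares $\lambda_i\ge0$, such that
$(\lambda_iV(c))_{i\in c}$ lies in the Core of every formed coalition $c$.
\end{corollary}

\subsection{The sharp leading constant}\label{ss:sharp}

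In Example~\ref{ex:lower}, nearly all of the loss comes from coalitions that hold
the whole supply of some resource. By \eqref{eq:load}, such entries account for at
most $mt$ of the packing's value. We now show that for large $m$ they are
essentially the only obstruction.

\begin{theorem}[Asymptotically tight approximation]\label{thm:sharp}
For every $\varepsilon>0$ there is an $m_0$ such that, in every $m$-resource game
with $m\ge m_0$, an oracle algorithm finds an SCS of welfare at least
$\OPT/((1+\varepsilon)m)$.
\end{theorem}

Lemma~\ref{lem:round} loses a further $mt$, which we can no longer afford. Budgets
are also indivisible, so covering a small shortfall may require a very rich
player. We handle this by measuring budgets after truncation.

\paragraph{Truncated shares.}
Fix an integer $h\ge1$. Resource $k$ is \emph{scarce} if fewer than $h$ players
hold a positive amount of it. In that case set $\nu_k(i)=1/h$ for those players
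and $\nu_k(i)=0$ for the rest. Otherwise choose $L_k>0$ with
$\sum_i\min\{b^i_k,L_k\}=hL_k$, and set
\[
 \nu_k(i)=\frac{\min\{b^i_k,L_k\}}{hL_k}.
\]
Such an $L_k$ exists by continuity and is found by sorting the budgets. We always
have $\nu_k(N)\le1$ and $\nu_k(i)\le1/h$. Call $i$ \emph{large} if $\nu_k(i)=1/h$
for some $k$. If $k$ is not scarce, then
\begin{equation}\label{eq:trunc}
 \nu_k(N)=1,\qquad b^i_k\ge hL_k\,\nu_k(i),\quad\text{with equality if $i$ is not large.}
\end{equation}
Write $\nu=\sum_k\nu_k$.

\paragraph{Prices.}
Fix a rational $\varepsilon\in(0,1/30]$ and take $\eta=\varepsilon$. Scale the
profits so that $\Phi=(1+8\varepsilon)m$, and aim for $t=1$. As before, every
entry has profit below $1$. Let $g=\lceil m^{1/2}\rceil$ and
$h=\lceil m^{1/4}\rceil$.

Let $U$ be the set of players already placed in coalitions. Resource $k$ is
\emph{guarded} if $\nu_k(U)\ge\varepsilon$. Define
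\begin{align}
 y_i&=\frac{\nu(i)}{g}+\frac1\varepsilon\sum_{k\text{ guarded}}\nu_k(i)
 +\frac{g\,w_i}{\Phi}+\frac1n,\label{eq:prices}\\
 \D(U)&=\bigl\{\emptyset\ne s\subseteq N\setminus U:\ \nu_k(s)\le1-3\varepsilon\ \ \forall k\bigr\}.\notag
\end{align}
The rows stop a single coalition from exhausting a resource. The surcharge on
guarded resources stops a sequence of coalitions from doing so.

\begin{lemma}[Repair]\label{lem:repair}
Let $m$ be sufficiently large in terms of $\varepsilon$, and suppose that
\begin{equation}\label{eq:inv}
 \nu(U)\le g,\qquad w(U)\le\Phi/g,\qquad \nu_k(U)\le1-\varepsilon\quad\forall k.
\end{equation}
Then some $G\in\D(U)$ has $V(G)\ge2y(G)$.
\end{lemma}

\begin{proof}
Asymptotic notation refers to $m\to\infty$, with constants depending only on
$\varepsilon$. At most $g/\varepsilon$ resources are guarded, so
$y(N)\le m/g+g/\varepsilon^2+g+1=O(\sqrt m)$.

\emph{Usable entries.} Call entry $\ell$ \emph{usable} if
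\[
 \max_k\nu_k(s_\ell)\le1-5\varepsilon\qquad\text{and}\qquad\nu(s_\ell\cap U)<1/h.
\]
By \eqref{eq:load}, at most $Km/(1-5\varepsilon)\le K(1+6\varepsilon)m$ entries
fail the first condition, and at most $Khg$ fail the second. Let $p'_\ell$ be the
part of $p(x_\ell)$ produced by players outside $U$. Then
\begin{equation}\label{eq:usable}
 \frac1K\sum_{\ell\text{ usable}}p'_\ell\ \ge\ \Phi-(1+6\varepsilon)m-hg-\Phi/g\ \ge\ \varepsilon m.
\end{equation}

\emph{Sampling.} Let $q=m^{-2/3}$, and put each usable entry into a set $\A$
independently with probability $q/K$. From now on, sums over $\ell$ and over
ordered pairs $\ell\ne\ell'$ run over $\A$. Each player lies in at most $K$
entries, so for $f\ge0$,
\begin{equation}\label{eq:moments}
\begin{gathered}
 \mathbb{E}\sum_\ell f(s_\ell)\le qf(N),\qquad
 \mathbb{E}\sum_{\ell\ne\ell'}f(s_\ell\cap s_{\ell'})\le q^2f(N),\\
 \mathbb{E}\sum_{\ell\ne\ell'}f(s_\ell)f(s_{\ell'})\le q^2f(N)^2.
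\end{gathered}
\end{equation}
Let $B=\bigl(\bigcup_\ell s_\ell\bigr)\setminus U$. For $i\in B$, set
$\hat x^i=x^i_\ell$ if $\ell$ is the only sampled entry containing $i$. Set
$\hat x^i=0$ for all other players. We claim that with probability $1-o(1)$:
\begin{itemize}
\item[(a)] $\sum_\ell\nu_k(s_\ell)\le1-4\varepsilon$ for every $k$;
\item[(b)] $\sum_\ell\nu_k(s_\ell\cap U)\le2/h$ for every $k$;
\item[(c)] $\sum_{\ell\ne\ell'}\nu(s_\ell\cap s_{\ell'})<1/h$;
\item[(d)] $y(B)\le1$, and $\nu_k(B)\le\varepsilon/2$ for every guarded $k$;
\item[(e)] $p(\hat x)\ge\varepsilon m^{1/3}/3$.
\end{itemize}
Nonnegative numbers $z_\ell$ with sum $Z$ satisfy
$\sum_{\ell\ne\ell'}z_\ell z_{\ell'}\ge Z(Z-\max_\ell z_\ell)$. So if (a) fails,
\[
 \sum_k\sum_{\ell\ne\ell'}\nu_k(s_\ell)\,\nu_k(s_{\ell'})\ge\varepsilon/2,
\]
while this sum has expectation at most $q^2m=o(1)$. If (b) fails, then
\[
 \sum_k\sum_{\ell\ne\ell'}\nu_k(s_\ell\cap U)\,\nu_k(s_{\ell'}\cap U)\ge2/h^2,
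\]
while this sum has expectation at most $q^2\sum_k\nu_k(U)^2\le q^2g=o(h^{-2})$.
The sum in (c) has expectation at most $q^2m=o(1/h)$. Both $y(B)$ and
$\sum_{k\text{ guarded}}\nu_k(B)$ have expectation $O(q\sqrt m)=o(1)$. Markov's
inequality gives (a)--(d).

For (e), note that $\sum_\ell p'_\ell$ is a sum of independent variables in
$[0,1]$. By \eqref{eq:usable} its mean is at least $\varepsilon m^{1/3}$, and by
Chebyshev's inequality it exceeds half its mean with probability $1-o(1)$. A
member of a sampled entry lies in a second sampled entry with probability at most
$q$. The profit discarded in forming $\hat x$ thus has expectation at most
$q^2\Phi=o(1)$. This proves the claim. Fix a sample satisfying (a)--(e).

\emph{A reserve of budget.} Let $S=N\setminus(U\cup B)$. If $k$ is not scarce,
then $\nu_k(S)\ge\varepsilon/2$. For unguarded $k$ this follows from (a), and for
guarded $k$ from (d) and \eqref{eq:inv}.

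Put each player of $S$ into a set $Q$ independently with probability $m^{-1/5}$.
Then $h\nu_k(Q)$ is a sum of independent variables in $[0,1]$. Its mean is at most
$hm^{-1/5}$, and is at least $(\varepsilon/2)m^{1/20}$ if $k$ is not scarce. Also
$\mathbb{E}\,y(Q)=O(m^{0.3})$. Chernoff's bounds, a union bound over $k$, and
Markov's inequality give a choice of $Q$ with
\[
 \nu_k(Q)\le\varepsilon\ \ \forall k,\qquad
 \nu_k(Q)\ge3/h\ \ \text{for $k$ not scarce},\qquad y(Q)\le m^{0.31}.
\]
Let $G=B\cup Q$. By (a) and (e), $G\in\D(U)$.

\emph{Feasibility.} The consumption of resource $k$ by $\hat x$ is at most
\[
 \sum_\ell b_k(s_\ell)\ \le\ b_k(B)+\sum_\ell b_k(s_\ell\cap U)
 +\sum_{\ell\ne\ell'}b_k(s_\ell\cap s_{\ell'}).
\]
By usability and (c), none of these intersections contains a large player. If $k$
is scarce, the last two sums therefore vanish. Otherwise \eqref{eq:trunc}, (b) and
(c) bound their total by $3L_k$, and \eqref{eq:trunc} gives $b_k(Q)\ge3L_k$. Thus
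$\hat x$ is a plan for $G$. For large $m$,
\[
 V(G)\ge\varepsilon m^{1/3}/3\ge2(1+m^{0.31})\ge2y(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Start with $U=\emptyset$. While the total profit is below $1$, compute the prices
\eqref{eq:prices}, form the coalition $c$ returned by
$(c,x)=\textsc{Stable}(\D(U),y)$, and add it to $U$.

We show by induction that \eqref{eq:inv} holds before every round. If it held in
all earlier rounds, then Lemma~\ref{lem:repair} and Proposition~\ref{prop:stable}
give $p(x)\ge y(c)$ in each of them. The prices of the coalitions formed so far,
each taken in its own round, therefore sum to less than $1$. The first and third
terms of \eqref{eq:prices} give the bounds on $\nu(U)$ and $w(U)$. The round in
which a resource $k$ becomes guarded leaves
$\nu_k(U)\le\varepsilon+(1-3\varepsilon)$. By the second term of
\eqref{eq:prices}, all later rounds add less than $\varepsilon$. This proves
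\eqref{eq:inv}.

Every round can thus be executed, and each one enlarges $U$. So the profit reaches
$1$ within $n$ rounds, while $\OPT\le(1+8\varepsilon)m/(1-\varepsilon)^2$.
Rescaling $\varepsilon$ proves the theorem. Randomness is used only in the
analysis.
\end{proof}

\subsection{Restricted pooling}

Restricted pooling can destroy superadditivity, and for $\alpha<1/2$ a new member
can make an item unusable. The guarantee nevertheless stays independent of $n$.

\begin{proposition}[Restricted pooling]\label{prop:alpha}
For knapsack games with $m=1$ and any pooling parameter $\alpha\in(0,1]$, an
oracle algorithm finds an SCS of welfare at least $\alpha\,\OPT/3000$.
\end{proposition}

Here $\OPT$ and stability both refer to the restricted game. The proof is in the
e-companion, and we have not optimized the constant.

\section{Hardness of Approximation}\label{s:hard}

Example~\ref{ex:lower} limits any guarantee measured against $\OPT$. It leaves
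open that one could do much better against $\OPTs$. To exclude this, we modify the
example so that a valuable coalition sits at the boundary of stability.

We reduce from \textsc{Subset-Sum-Interval}. Its input consists of positive
integers $z_1,\dots,z_J$, $R$ and $r$, with $r\le J$. It asks whether some integer
in $[R,R+2^r)$ is \emph{not} a subset sum of the $z_j$. This problem is
$\Sigma_2^p$-complete \citep{eggermont2013}. Encoding the choice of that integer
by padded powers of two is a device from bilevel knapsack reductions
\citep{caprara2014,pferschy2026}.

\begin{theorem}[Inapproximability]\label{thm:hard}
For every fixed $m\ge1$ and $\varepsilon>0$, it is $\Sigma_2^p$-hard to
approximate $\OPTs$ within a factor $m+1-\varepsilon$. This holds for fully pooled
knapsack games with $m$ resources in which every item is binary and available to
one player. If $m$ is part of the input, the same holds with the factor
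$\sqrt n/4$.
\end{theorem}

\begin{proof}
Let $q\ge4m+1$ be an integer, and put
\[
 M=R+2^{r+1}+\sum_jz_j,\qquad D=10rM,\qquad\Gamma=qD.
\]
Write $|a|$ for the sum of the coordinates of $a$, $\mathbf{e}_k$ for the $k$th
unit vector, and $\mathbf1$ for the all-ones vector.

\emph{Players.} Player $o$ has no budget. For each $k$ there is a set $H_k$ of $q$
\emph{holders} with budget $D\mathbf{e}_k$, one of whom is called $h_k$. Let
$H=\bigcup_kH_k$. There are also $2r$ \emph{selectors}, who hold only resource
$1$. Of these, $r$ have budget $M$, and the others have budgets
$M+2^0,\dots,M+2^{r-1}$. Any $r$ selectors hold $rM+d$ with $0\le d<2^r$, and
every such integer $d$ occurs. Fewer than $r$ selectors hold less than $rM-R$. All
selectors together hold less than $0.3D$.

\emph{Items.} A \emph{filler} uses only resource $1$ and has profit equal to its
weight. Player $o$ owns fillers of weights $z_1,\dots,z_J$. Player $h_1$ owns
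fillers of weights $2^0,\dots,2^{r-1}$. Each selector owns one filler whose weight
is its own budget. The fillers weigh at most $0.4D$ in total. A \emph{main item}
of weight $a$ has profit $|a|$ plus the bonus shown below.
\begin{center}
\begin{tabular}{llll}
\toprule
Item & Owner & Weight & Bonus\\
\midrule
$0$ & $o$ & $D\mathbf1+(rM-R)\mathbf{e}_1$ & $\Gamma$\\
$k=1,\dots,m$ & $h_k$ & $D\mathbf1+(q-1)D\mathbf{e}_k$ & $-1/(4m)$\\
$*$ & $o$ & $qD\mathbf1+rM\mathbf{e}_1$ & $\Gamma-1/2$\\
\bottomrule
\end{tabular}
\end{center}
Every resource has total supply below $(q+1)D$, so a plan contains at most one
main item. Call a coalition \emph{complete} if it contains $o$, all holders, and
at least $r$ selectors. Only complete coalitions can use item $*$. We describe a
payoff vector $v$ by its excess over budgets, $e_i=v_i-|b^i|$.

\emph{If the answer is no, then $\OPTs\le(q+m+1)D$.}
Suppose that a complete coalition $c$ has a Core allocation $v$. A plan containing
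item $0$ has weight at most $(m+\frac12)D\le|b(c)|-1$. Every other bonus is at
most $\Gamma-\frac12$. Hence $e(c)=V(c)-|b(c)|\le\Gamma-\frac12$.

Each selector can use its own filler, so it has $e_i\ge0$. Fix a set
$X\subseteq c$ of $r$ selectors, holding $rM+d$. Since $R+d$ is a subset sum, $o$
and $X$ together with one holder from each $H_k$ can spend their entire budget on
item $0$ and fillers. Averaging over the choice of holders gives
\[
 e_o+e(X)+\tfrac1q\,e(H)\ge\Gamma .
\]
Item $k$ likewise gives $e(H_k)+\frac1q\,e(H\setminus H_k)\ge-\frac1{4m}$. Summing
over $k$ yields $(1+\frac{m-1}{q})\,e(H)\ge-\frac14$, so $e(H)\ge-\frac14$.
Therefore
\[
 e(c)\ge\Gamma+(1-\tfrac1q)\,e(H)\ge\Gamma-\tfrac14,
\]
a contradiction.

So no coalition of an SCS is complete. The optimal plans of its coalitions combine
into a plan for $N$ without item $*$. Such a plan earns at most $(q+m+1)D$.

\emph{If the answer is yes, then $\OPTs\ge(m+1)qD$.}
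Choose $0\le d<2^r$ such that $R+d$ is not a subset sum, and a set $X$ of $r$
selectors holding $rM+d$. Let $c=\{o\}\cup H\cup X$. Item $*$ and suitable fillers
of $h_1$ spend its entire budget, so
\begin{equation}\label{eq:yes}
 V(c)\ge|b(c)|+\Gamma-\tfrac12\ge(m+1)qD.
\end{equation}
It remains to show that $c$ is stable. Set $e_o=\Gamma-\frac12$ and $e_{h_1}=1$.
Set $e_i=-1/(q-1)$ for the other members of $H_1$, and $e_i=0$ elsewhere. By
\eqref{eq:yes}, $v(c)\le V(c)$. It therefore suffices to prove $v(s)\ge V(s)$ for
all $s\subseteq c$.

Take a plan for $s$, and let $\omega\ge0$ be its unused budget, summed over the
resources. We must show that $e(s)+\omega$ is at least the bonus of its main item,
or at least $0$ if it has none. A plan with item $*$ forces $s=c$, and
$e(c)=\Gamma-\frac12$. A plan with item $1$ forces $H_1\subseteq s$, and then
$e(s)\ge0$.

Every other plan uses at most $1.5D$ of resource $1$. If $|s\cap H_1|\ge2$, then
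$\omega\ge D/2\ge2$ and $e(s\cap H_1)\ge-1$. Thus
$e(s\setminus\{o\})+\omega\ge1$, which is enough because item $0$ requires
$o\in s$. Now let $|s\cap H_1|\le1$, so that $e(s\setminus\{o\})\ge-\frac1{4m}$.
There are three cases.
\begin{itemize}
\item The main item is one of $2,\dots,m$. The last inequality suffices.
\item There is no main item. Either $s\cap H_1=\emptyset$ and $e(s)\ge0$, or
$\omega\ge D/2$.
\item The main item is $0$. Then $s$ contains $o$, all of $X$, and exactly one
member of $H_1$. If that member is $h_1$, then $e(s)\ge\Gamma$. Otherwise, only
fillers of $o$ can be placed in the remaining $R+d<M$ units of resource $1$. They
cannot fill it exactly, so $\omega\ge1$ and
$e(s)+\omega\ge\Gamma-\frac12-\frac14+1>\Gamma$.
\end{itemize}
Hence $v$ lies in the Core of $c$.

\emph{The gap.} The two bounds differ by the factor $(m+1)q/(q+m+1)$. For fixed
$m$, this exceeds $m+1-\varepsilon$ when $q$ is a large constant. For the last
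statement take $m=r$ and $q=4m+1$. Then $n=1+mq+2r\le8m^2$, and the factor is at
least $\frac57(m+1)>\sqrt n/4$. In both cases the construction has polynomial
size.
\end{proof}

\begin{corollary}[The threshold]\label{cor:threshold}
For $m$-resource games, each of the following quantities lies between $m+1$ and
$4m+1$, and equals $(1+o(1))m$ as $m\to\infty$:
\begin{itemize}
\item[(i)] the price of stability $\rho_m$;
\item[(ii)] the least $\rho$ for which a $\rho$-merge-proof SCS always exists;
\item[(iii)] the infimum of the approximation ratios for the OSCS problem that are
attainable in polynomial time with an NP oracle, provided that
$\mathrm{P}^{\mathrm{NP}}\ne\Sigma_2^p$.
\end{itemize}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:merge} shows that (i) and (ii) coincide.
Theorems~\ref{thm:basic} and~\ref{thm:sharp} give the upper bounds, and
Example~\ref{ex:lower} gives the lower bound in (i). The welfare of a given
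partition can be computed with an NP oracle. A ratio below $m+1$ in (iii) would
therefore decide the gap problem of Theorem~\ref{thm:hard} in
$\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

Under full pooling, the worst-case fraction of welfare that survives exact Core
stability is governed by the number of pooled resources. A factor of about $m$ can
be lost, and polynomially many separation MIPs lose no more than that to leading
order. Improving on this leading order, even against the best stable structure, is
hard for the second level of the polynomial hierarchy. In knapsack games with one
budget, a constant fraction of the welfare can be stabilized exactly in polynomial
time.

\paragraph{Limitations.}
The upper and lower bounds meet only asymptotically, and the $m_0$ in
Theorem~\ref{thm:sharp} is very large. For a single budget, both the price of
stability and the approximation threshold are located only between $2$ and $5$. We
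conjecture that $\rho_m=m+1$ for every $m$. We also do not know whether separation
calls can be avoided for $m\ge2$ or under restricted pooling.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\large\bfseries E-Companion}\end{center}

\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Let $T$ be the ground set of $\D$. If $r(\D,y)=0$, any answer will do, so assume
that it is positive.

(i) A separation call at $v=0$ returns a plan of profit
$\bar V=\max_{s\in\D}V(s)$. Its ratio is at least $\bar V/y(T)$, while
$r(\D,y)\le\bar V/\min_iy_i$. A call at $v=\lambda y$ either returns a pair of
ratio at least $\lambda$ or shows that $r(\D,y)<\lambda$. Bisection reaches the
required accuracy after $O\bigl(1+\log(y(T)/(\delta\min_iy_i))\bigr)$ calls.

(ii) We adapt the rounding of \citet{ibarra1975}. Replace each variable of
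capacity $u$ by $O(1+\log u)$ binary bundles whose sizes have subset sums exactly
$0,\dots,u$. Let $J$ be the number of bundles, and scale the profits to integers.
Let $(s^*,x^*)$ attain $r(T,y)$. By trying polynomially many possibilities, we may
assume that we know $Y=\max_{i\in s^*}y_i$ and a power of two $P$ with
$P\le p(x^*)<2P$.

Delete the players with $y_i>Y$. Round profits down to multiples of
$\delta P/(2J)$, and round prices up to multiples of $\delta Y/(2n)$. A
\emph{selection} is a set of players together with some of their bundles. Its
\emph{balance} is its budget minus its weight, and may be negative. For every
total rounded price and every total rounded profit up to $2P$, compute a selection
of largest balance. Dynamic programming does this one player at a time: either
skip the player, or include it and then process its bundles. The table has
$O(n^2J/\delta^2)$ cells.

The selection stored in the cell of $(s^*,x^*)$ is nonempty and has nonnegative
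balance, so it is a plan. Its profit is at least $(1-\delta/2)\,p(x^*)$ and its
price is at most $(1+\delta/2)\,y(s^*)$. Its ratio is thus at least
$(1-\delta)\,r(T,y)$. Return the stored nonempty plan of best true ratio.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
Apply Proposition~\ref{prop:packing} to the restricted game with $\eta=1/100$, and
let $t=\alpha\Phi/2500\ge\alpha\,\OPT/3000$. Assume that every entry has profit
below $t$.

Define the truncated shares $\nu$ of Section~\ref{ss:sharp} with
$h=\lceil100/\alpha\rceil$. There are at most $h$ large players. Deleting the
entries that contain one leaves a packing of value $\Phi'\ge\Phi-ht\ge\Phi/2$.
Some remaining entry has positive profit and hence positive budget, so the
resource is not scarce. Let $L$ be its truncation level. The remaining entries are
feasible under full pooling with the budgets $\hat b^i=\min\{b^i,L\}$. Define $w$
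from these entries and set
\[
 y_i=w_i/\Phi'+\nu(i)+1/n,\qquad\text{so that } y(N)=3.
\]

We claim that every $T$ with $y(N\setminus T)\le\frac12$ contains a coalition of
restricted value at least $\alpha\Phi/400$. Given the claim, start with $T=N$ and
repeatedly remove the coalition returned by $\textsc{Stable}(T,y)$, until the
price removed exceeds $\frac12$. Every round has $r(T,y)\ge\alpha\Phi/1200$, so
the total profit is at least $0.99\,\alpha\Phi/2400\ge t$.

To prove the claim, let $B=\hat b(T)\ge hL/2\ge50L/\alpha$ and $P=\Phi/20$.
Lemma~\ref{lem:round}, applied with the budgets $\hat b$, gives a full-pooling
plan for $T$ of weight at most $B$ and profit at least $\Phi'/4-t\ge2P$. Each unit
in this plan has profit below $t$. Let $U_j=\sum_{i\in I_j\cap T}u^i_j$, and call
item $j$ \emph{rare} if $U_j<1/\alpha$.

Suppose first that the items that are not rare earn at least $P$. For them
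$\lfloor\alpha U_j\rfloor\ge\alpha U_j/2$. Keeping the most profitable units that
the caps allow gives $V(T)\ge\alpha P/2$, which suffices.

Otherwise the rare items earn at least $P$, and $\alpha<1$. Put each player of $T$
into a set $T'$ independently with probability $\alpha$. A unit of a rare item $j$
\emph{survives} if its user is the only member of $I_j$ in $T'$. No cap applies to
surviving units. Since $|I_j\cap T|<1/\alpha$, a unit survives with probability
between $\alpha(1-\alpha)^{1/\alpha-1}\ge\alpha/e$ and $\alpha$.

The players of $T\setminus I_j$ have truncated budget at least
$B-L/\alpha\ge0.98B$, and they are sampled independently of survival. Their
sampled truncated budget has mean at least $0.98\alpha B$ and variance at most
$\alpha LB\le(\alpha B)^2/50$. By Chebyshev's inequality, conditionally on the
survival of a given unit, $\hat b(T')\ge\alpha B/2$ with probability at least
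$0.9$.

Let $Z$ be the profit of the surviving units if $\hat b(T')\ge\alpha B/2$, and let
$Z=0$ otherwise. Let $Y$ be their weight. Then $\mathbb{E}Z\ge\alpha P/4$ and
$\mathbb{E}Y\le\alpha B$, so some outcome has
\[
 Z-\frac{P}{8B}\,Y\ge\frac{\alpha P}{8}.
\]
In this outcome, the fractional knapsack over the surviving units with capacity
$\alpha B/2$ has value at least $\min\{Z,\ \alpha BZ/(2Y)\}\ge\alpha P/16$.
Dropping the one fractional unit of an optimal vertex gives
$V(T')\ge\alpha\Phi/320-t\ge\alpha\Phi/400$.
\end{proof}

\end{document}
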